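# A HYBRID METHOD FOR EQUILIBRIUM PROBLEMS, VARIATIONAL INEQUALITIES AND UNIFORMLY LIPSCHITZIAN SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy and Muu gave a strongly convergent hybrid method for a common solution of an equilibrium problem, a variational inequality and the fixed point problem of a nonexpansive semigroup in a Hilbert space. We treat uniformly $k$-Lipschitzian semigroups with bounded orbits, whose fixed point sets need not be convex. Let the first two problems be pseudomonotone and suitably continuous, with a nonempty common solution set $K$. We obtain strong convergence to a solution of the system in three cases: $K$ is invariant and $k<\pi/2$; an error bound holds on $K$ with a constant $\kappa$ such that $\kappa^2(k^2-1)<1$; or $k=1$ and the system is solvable. Both thresholds are optimal. We also prove that every uniformly $k$-Lipschitzian self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point if $k<\pi/2$. This closes the gap between Lifshitz's constant $\sqrt2$ and Baillon's counterexample.

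## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given $f:C\times C\to\mathbb R$, $A:C\to\mathcal H$ and a semigroup of mappings $T(s):C\to C$, we look for $x^*\in C$ such that

$$f(x^*,y)\ge0\quad\forall y\in C,\tag{1}$$

$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C,\tag{2}$$

$$T(s)x^*=x^*\quad\forall s.\tag{3}$$

Write $K$ for the set of common solutions of (1) and (2), $\mathcal F$ for the solution set of (3), and $\Omega=K\cap\mathcal F$.

Thuy and Muu [15, Theorem 3.1] approximate $P_\Omega(x^0)$ when $f$ is pseudomonotone, $A$ is monotone and Lipschitz continuous, and the semigroup is nonexpansive. They combine an Armijo linesearch with time averages of the semigroup and the hybrid projection step, as used by Nakajo and Takahashi [12]. Related work replaces the averages by point values [13], retains all cuts [2, 14], drops pseudomonotonicity for a single equilibrium problem [3], or allows Lipschitz constants that tend to $1$ [9]. In these results, the fixed point set, when one is present, is convex and is approximated from outside.

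We consider *uniformly $k$-Lipschitzian* semigroups, that is, those satisfying

$$\|T(s)x-T(s)y\|\le k\|x-y\|\quad\text{for all }s\text{ and all }x,y\in C,\tag{4}$$

where $k\ge1$. Now $\mathcal F$ may be nonconvex, and it may be empty even for bounded $C$. For the iterates of one mapping on a bounded $C$, Goebel and Kirk [5] proved existence for $k<\sqrt5/2$ and Lifshitz [10] for $k<\sqrt2$. The latter result was extended to semigroups in [4, 7]. Baillon [1] found a fixed point free mapping with $k=\pi/2$; see [6] for an account. To our knowledge, the exact constant between $\sqrt2$ and $\pi/2$ had not been determined.

We show that it is $\pi/2$, and we solve the system (1)–(3) in the whole range $k<\pi/2$ when $K$ is nonempty and invariant and the orbits are bounded. The method uses finitely many convex programs and averages over finite time intervals in each iteration. Without invariance, it converges under an error bound on $K$ whose constant satisfies $\kappa^2(k^2-1)<1$. For $k=1$ and $\Omega\neq\emptyset$, neither condition is needed, and we recover the conclusion of [15]. Neither threshold can be improved by any deterministic method that sees the semigroup through its trajectories and works in every Hilbert space. In particular, $\Omega\ne\emptyset$ alone is insufficient for every $k>1$.

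Unlike the method of [15], ours retains all cuts. It uses $k$, and also $\kappa$ in the second case. For $k>1$ we do not claim that the limit is a nearest solution, and we claim no rate in the number of iterations.

Section 2 contains the lemmas and the algorithm. Section 3 proves convergence and the optimality of the constants. Section 4 gives special cases and an example.

## 2. Preliminaries

We write $P_D$ for the projection onto a nonempty closed convex set $D$, $d(x,D)$ for the distance to a set, and $\rightharpoonup$ for weak convergence.

The time set is either $[0,\infty)$ or $\{0,1,2,\dots\}$. In the second case, integrals are taken with respect to counting measure. We always assume that $T(0)=I$, that $T(s+t)=T(s)T(t)$, that each orbit $s\mapsto T(s)x$ is continuous, that (4) holds, and that some orbit is bounded. By (4), all orbits are then bounded. For a time $N>0$ put

$$M_Ng=\frac1N\int_{[0,N)}g(s)\,ds,\qquad T_Nx=M_N\,T(\cdot)x,\qquad \Delta_N(x)=\big(M_N\|T(\cdot)x-x\|^2\big)^{1/2},$$

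and let $\Delta(x)=\sup_{N\in\mathbb N}\Delta_N(x)$, where $\mathbb N=\{1,2,\dots\}$. The mapping $T_N:C\to C$ is $k$-Lipschitz, and $\|T_Nx-x\|\le\Delta_N(x)$. The functions $\Delta_N$ and $\Delta$ are $(1+k)$-Lipschitz, and $\Delta$ vanishes exactly on $\mathcal F$.

We assume that $K\neq\emptyset$ and that:

- $(A_0)$ $A$ is norm continuous, and $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
- $(A_1)$ $f(x,x)=0$ for all $x\in C$;
- $(A_2)$ $f(x,y)\ge0$ implies $f(y,x)\le0$;
- $(A_3)$ $f$ is norm continuous on $C\times C$, and $x_n\to x$ implies $f(x_n,\cdot)\to f(x,\cdot)$ uniformly on bounded subsets of $C$;
- $(A_4)$ $f(x,\cdot)$ is convex for each $x\in C$.

By weak sequential compactness, $(A_3)$ follows from joint weak sequential continuity, which is the continuity used in the limit passage of [15]. For mere norm continuity, see Remark 2.3. Under $(A_0)$, the bifunction $f_A(x,y)=\langle Ax,y-x\rangle$ also satisfies $(A_1)$–$(A_4)$.

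The first lemma is the standard fact behind shrinking projection methods [2, 14].

**Lemma 2.1.** *Let $C_1\supset C_2\supset\cdots$ be closed convex sets with intersection $C_\infty\ne\emptyset$. If $x_n\to x$, then $P_{C_n}x_n\to P_{C_\infty}x$.*

*Proof.* The numbers $d(x,C_n)$ increase and are at most $d(x,C_\infty)$. For $m\ge n$,
$$\|P_{C_m}x-P_{C_n}x\|^2\le d(x,C_m)^2-d(x,C_n)^2 .$$
Thus $P_{C_n}x$ converges to a point of $C_\infty$ at distance at most $d(x,C_\infty)$ from $x$. Nonexpansiveness of projections finishes the proof. □

Our cuts combine the linesearch of [15] with projections onto sublevel sets, as in [8]. Fix $\beta>0$, $\sigma\in(0,\beta)$ and $\gamma\in(0,1)$. For $x\in C$ let

$$y=\operatorname{argmin}\Big\{f(x,w)+\frac\beta2\|w-x\|^2:\ w\in C\Big\}.$$

Let $\ell$ be the least positive integer for which $\bar z=x+\gamma^\ell(y-x)$ satisfies

$$f(\bar z,y)\le-\sigma\|x-y\|^2.\tag{5}$$

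With $\Lambda(z)=\{w\in C:f(z,w)\le0\}$, set

$$u=P_{\Lambda(\bar z)}x,\qquad V_f(x)=\{w\in\mathcal H:\langle x-u,w-u\rangle\le0\}.$$

Finally, let $V(x)=V_f(x)\cap V_{f_A}(x)$.

**Lemma 2.2.** *The linesearch terminates, $K$ is closed and convex, and $K\subset V(x)$ for all $x\in C$. If $x_n\to x$ in $C$ and $x\in V(x_n)$ for all $n$, then $x\in K$.*

*Proof.* It suffices to prove the corresponding assertions for $f$ and problem (1). Optimality of $y$ gives

$$f(x,w)\ge f(x,y)+\beta\langle x-y,w-y\rangle\quad\forall w\in C.\tag{6}$$

In particular, $f(x,y)\le-\beta\|x-y\|^2$. If $y\ne x$, continuity shows that (5) holds strictly for large $\ell$. If $y=x$, then (5) holds with $\ell=1$, and $x$ solves (1) by (6).

Every solution of (1) lies in $\bigcap_{z\in C}\Lambda(z)$ by $(A_2)$. Conversely, let $x$ lie in this intersection, let $w\in C$, and put $z_t=(1-t)x+tw$ for $0<t<1$. Then
$$0\le(1-t)f(z_t,x)+tf(z_t,w)\le tf(z_t,w).$$
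Dividing by $t$ and letting $t\to0$ gives $f(x,w)\ge0$. So the solution set is $\bigcap_z\Lambda(z)$. It is closed, convex and contained in every cut $V_f(\cdot)$.

For the last assertion, let $y_n,\ell_n,\bar z_n,u_n$ correspond to $x_n$, and let $y$ correspond to $x$. By continuity at $(x,x)$, there is $\delta>0$ such that, for large $n$, $f(x_n,w)\ge-1$ whenever $w\in C$ and $\|w-x_n\|\le\delta$. If $\|y_n-x_n\|>\delta$, convexity on $[x_n,y_n]$ gives $-1\le-\beta\delta\|y_n-x_n\|$. Hence $\{y_n\}$ is bounded. Adding (6) for $x_n$ with $w=y$ to (6) for $x$ with $w=y_n$, we get

$$\beta\|y_n-y\|^2\le[f(x_n,y)-f(x,y)]+[f(x,y_n)-f(x_n,y_n)]+\beta\langle x_n-x,y_n-y\rangle .$$

Thus $y_n\to y$ by $(A_3)$.

Suppose $y\neq x$. Since (5) holds strictly at $x$ for some $\ell$, the sequence $\{\ell_n\}$ is bounded. Along a subsequence, $\gamma^{\ell_n}$ equals a constant $t$, and $\bar z_n\to z=(1-t)x+ty$ with $f(z,y)<0$. Moreover, $x\in V_f(x_n)$ implies $\|u_n-x_n\|\le\|x-x_n\|$. So $u_n\to x$ and $f(z,x)\le0$. Convexity now gives $f(z,z)<0$, a contradiction. Hence $y=x$, and $x$ solves (1). □

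**Remark 2.3.** If $f$ is only norm continuous, choose $\bar z$ instead so that $d(x,\Lambda(\bar z))\ge\frac12\sup_{z\in C}d(x,\Lambda(z))$. The supremum is at most $d(x,K)$. In the last assertion of Lemma 2.2 we then have $d(x_n,\Lambda(z))\le2\|x_n-u_n\|\to0$ for every $z$, so $x$ solves (1). All our convergence results remain valid with this more expensive rule.

Next, for $x\in C$ and $N\in\mathbb N$, define

$$r_N(x)=\inf_{y\in C}\big(M_N\|T(\cdot)y-x\|^2\big)^{1/2},\qquad r(x)=\sup_{N\in\mathbb N}r_N(x).$$

Lifshitz [10] works with the least radius of a ball about $x$ that contains a whole orbit. The function $r$ is a mean square variant in which the orbit may depend on the length of the time interval. It is used only in the proofs.

**Lemma 2.4.** *The function $r$ is $1$-Lipschitz, $r_N(x)\to r(x)$, and*

$$r(x)\le\Delta(x)\le(1+k)\,r(x).\tag{7}$$

*Proof.* Each $r_N$ is $1$-Lipschitz, and taking $y=x$ gives $r_N\le\Delta_N$. Splitting the integral at time $N$ shows that
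$$(N+N')r_{N+N'}^2\ge Nr_N^2+N'r_{N'}^2 .$$
Fekete's lemma on superadditive sequences gives $r_N\to r$.

Fix a time $h$ and an integer $H\ge h$. For all $y\in C$ and all $t$,
$$\|T(h)x-x\|\le k\|T(t)y-x\|+\|T(t+h)y-x\|.$$
Take root mean squares over $t\in[0,L)$, and then the infimum over $y$. This gives
$$\|T(h)x-x\|\le(1+k)\sqrt{(L+H)/L}\;r_{L+H}(x).$$
Letting $L\to\infty$ proves (7). □

The next lemma is the main new ingredient. It shows that, for large $N$, $T_Nx-x$ is a descent direction for $r$.

**Lemma 2.5.** *Let $k<\pi/2$, $x\in C$ and $r(x)>0$. There is $c\in C$ such that*

$$r(w)^2\le r(x)^2-2\langle c-x,w-x\rangle+\|w-x\|^2\quad\forall w\in C,\tag{8}$$

$$\liminf_{N\to\infty}\frac{\langle c-x,T_Nx-x\rangle}{\Delta_N(x)}\ge r(x)\cos k,\tag{9}$$

*where $N$ runs through $\mathbb N$.*

*Proof.* Translate so that $x=0$, and write $r=r(0)$. For $L\in\mathbb N$ choose orbits $u_L(t)=T(t)y_L$ such that $M_L\|u_L\|^2\to r^2$. The means $M_Lu_L$ are bounded and lie in $C$. From now on, $L$ runs through a subsequence along which $M_Lu_L\rightharpoonup c\in C$. Since

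$$r_L(w)^2\le M_L\|u_L\|^2-2\langle M_Lu_L,w\rangle+\|w\|^2,$$

Lemma 2.4 gives (8).

Fix $N$ so large that $\rho:=r_N(0)>0$. Let $\mathcal H_N$ be the Hilbert space of square integrable functions $[0,N)\to\mathcal H$ with inner product $M_N\langle g(\cdot),g'(\cdot)\rangle$. Define
$$\Phi:C\to\mathcal H_N,\qquad\Phi(y)=T(\cdot)y .$$
This mapping is $k$-Lipschitz, and $\|\Phi(y)\|\ge\rho$ for **every** $y\in C$. Put $\Psi=\Phi/\|\Phi\|$. Since $\rho\Psi(y)$ is the projection of $\Phi(y)$ onto the ball of radius $\rho$ about the origin, $\Psi$ is $(k/\rho)$-Lipschitz.

Let $e=\Psi(0)$, and let $\phi(y)\in[0,\pi]$ be the angle between $e$ and $\Psi(y)$. The segment $[0,y]\subset C$ is mapped by $\Psi$ to a curve on the unit sphere of length at most $k\|y\|/\rho$. The length of such a curve is at least the angle between its end points. Therefore

$$\phi(y)\le k\|y\|/\rho .$$

The function $v\mapsto\cos\sqrt v$ is convex on $[0,\pi^2]$, because $(\sin t)/t$ decreases on $(0,\pi]$. Using its tangent at $v=k^2$ and writing $\alpha=\frac k2\sin k$, we obtain

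$$\cos\phi(y)\ge\cos k-\frac{\sin k}{2k}\big(\phi(y)^2-k^2\big)\ge\cos k-\alpha\,\frac{\|y\|^2-\rho^2}{\rho^2}.$$

As $\langle\Phi(y),e\rangle=\|\Phi(y)\|\cos\phi(y)$ and $\|\Phi(y)\|\ge\rho$, it follows that

$$\langle\Phi(y),e\rangle\ge\rho\cos k-\alpha\,\frac{\|y\|^2-\rho^2}{\rho}-\big(\|\Phi(y)\|-\rho\big)\quad\forall y\in C.\tag{10}$$

We put $y=u_L(t)$ in (10), average over $t\in[0,L-N)$, and let $L\to\infty$ with $N$ fixed. Note that $\Phi(u_L(t))(s)=u_L(t+s)$.

On the right side, the averages of $\|u_L(t)\|^2$ and of $\|\Phi(u_L(t))\|^2$ are both at most $\frac L{L-N}M_L\|u_L\|^2$, which tends to $r^2$. In particular, the upper limit of the average of $\|\Phi(u_L(t))\|$ is at most $r$.

On the left side, the Cauchy–Schwarz inequality gives, uniformly in $s\in[0,N)$,

$$\Big\|M_{L-N}\,u_L(\cdot+s)-\frac L{L-N}M_Lu_L\Big\|\le\frac{\big(NL\,M_L\|u_L\|^2\big)^{1/2}}{L-N}\longrightarrow0 .$$

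Hence the averaged left side tends to $\langle c,M_Ne\rangle=\langle c,T_N0\rangle/\Delta_N(0)$. We have proved that

$$\frac{\langle c,T_N0\rangle}{\Delta_N(0)}\ge\rho\cos k-\alpha\,\frac{r^2-\rho^2}{\rho}-(r-\rho).$$

The point $c$ does not depend on $N$, and $\rho=r_N(0)\to r$. This yields (9). □

We will work under any one of the following conditions.

- $(B_1)$ $k<\pi/2$, and $T(s)K\subset K$ for all $s$.
- $(B_2)$ $\Omega\ne\emptyset$, and $d(x,\Omega)\le\kappa\Delta(x)$ for all $x\in K$, where $\kappa>0$ and $\kappa^2(k^2-1)<1$.
- $(B_3)$ $k=1$ and $\Omega\ne\emptyset$.

Choose one condition that holds. Under $(B_1)$ set
$$\kappa=1,\qquad\mu=\tfrac16\cos k,\qquad\theta=\big(1-\tfrac1{12}\cos^2k\big)^{1/2}.$$
Under $(B_2)$ set
$$\mu=\tfrac14\big(1-\kappa^2(k^2-1)\big),\qquad\theta=(1+2\mu^2/\kappa^2)^{-1/2}.$$
In both cases choose $p\in\mathbb N$ with

$$(1+k)(2+k)\,\kappa\,\theta^p\le\tfrac14,\tag{11}$$

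and fix a sequence $\mathbf N^1,\mathbf N^2,\dots$ in which every element of $\mathbb N^p$ occurs infinitely often. Under $(B_3)$ set $p=0$ and choose positive times $s_n\to\infty$.

Lemma 2.5 does not say how long an average must be. The algorithm therefore stores a list of anchors, and it returns to an earlier anchor when a later one fails a residual test.

**Algorithm 2.6.** Choose $x^0\in C$. Start with $C_1=C$, $n=1$ and the list consisting of $a_0=x^0$.

**Step 1** (test). Let $a_0,\dots,a_J$ be the current list, and put
$$E_n(x)=\max\{d(x,C_n),\Delta_1(x),\dots,\Delta_n(x)\},\qquad R_n=\max\{1,\lceil E_n(x^0)\rceil\}.$$
Let $j_n$ be the largest $j\le J$ such that
$$E_n(a_i)\le2^{-i}R_n\quad\text{for }i=0,\dots,j.$$
Under $(B_3)$, skip the test and put $j_n=0$. Delete all $a_i$ with $i>j_n$.

**Step 2** (projection and Mann steps). Put $z_0^n=P_{C_n}a_{j_n}$. If $p\ge1$, let $(N_1,\dots,N_p)=\mathbf N^i$, where $i$ is the number of $m\le n$ with $j_m=j_n$, and compute
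$$z_l^n=P_{C_n}\big((1-\mu)z_{l-1}^n+\mu\,T_{\min\{N_l,n\}}z_{l-1}^n\big),\qquad l=1,\dots,p.$$
Set $x^n=z_p^n$ and append $a_{j_n+1}=x^n$ to the list.

**Step 3** (cuts). Put
$$C_{n+1}=C_n\cap H_n\cap\bigcap_{l=0}^pV(z_l^n),$$
where $H_n=\{w:\|T_{s_n}x^n-w\|\le\|x^n-w\|\}$ under $(B_3)$, and $H_n=\mathcal H$ otherwise. Replace $n$ by $n+1$ and return to Step 1.

## 3. Convergence Results

**Theorem 3.1.** *Let $f$ and $A$ satisfy $(A_0)$–$(A_4)$ with $K\neq\emptyset$, and let $\{T(s)\}$ be a uniformly $k$-Lipschitzian semigroup on $C$ with a bounded orbit. Suppose that one of $(B_1)$, $(B_2)$, $(B_3)$ holds. Then $\Omega\ne\emptyset$, Algorithm 2.6 with the corresponding parameters is well defined, and $\{x^n\}$ converges strongly to a point $x^*\in\Omega$. Under $(B_3)$, $x^*=P_\Omega(x^0)$.*

*Proof.* Steps 1–5 treat $(B_1)$ and $(B_2)$. In these cases Lemma 2.2 gives $K\subset C_\infty:=\bigcap_nC_n$, so the algorithm is well defined.

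**Step 1.** *Under $(B_1)$, for each $x\in K$ there is $N\in\mathbb N$ such that $w=(1-\mu)x+\mu T_Nx$ lies in $K$ and $r(w)\le\theta r(x)$.*

The inclusion holds because $K$ is closed, convex and invariant. Write $r=r(x)$. If $r=0$, then $x\in\mathcal F$ and $w=x$. Otherwise, Lemmas 2.4 and 2.5 give, for large $N$,

$$\langle c-x,T_Nx-x\rangle\ge\tfrac34\,r\,\Delta_N(x)\cos k,\qquad\tfrac12r\le\Delta_N(x)\le3r .$$

In particular, $\mu\Delta_N(x)\le\frac12r\cos k$. By (8),

$$\begin{aligned}r(w)^2&\le r^2-\tfrac32\mu r\Delta_N(x)\cos k+\mu^2\Delta_N(x)^2\\&\le r^2-\mu r\Delta_N(x)\cos k\\&\le\big(1-\tfrac12\mu\cos k\big)r^2=\theta^2r^2 .\end{aligned}$$

**Step 2.** *Under $(B_2)$, for each $x\in K$ there is $N\in\mathbb N$ such that $w=(1-\mu)x+\mu T_Nx$ satisfies $d(P_Kw,\Omega)\le\theta\,d(x,\Omega)$.*

Here an error bound compensates for expansion, as in the work of Luke, Thao and Tam [11] on a single mapping. Choose $N$ with $\Delta_N(x)^2\ge(1-\mu)\Delta(x)^2$. For $z\in\Omega$,

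$$\begin{aligned}\|P_Kw-z\|^2&\le M_N\|(1-\mu)(x-z)+\mu(T(\cdot)x-z)\|^2\\&\le\big(1+\mu(k^2-1)\big)\|x-z\|^2-\mu(1-\mu)\Delta_N(x)^2 .\end{aligned}$$

Take the infimum over $z$, and use $(B_2)$ and $(1-\mu)^2\ge1-2\mu$. This gives

$$d(P_Kw,\Omega)^2\le\Big(1-\frac{\mu}{\kappa^2}\big(1-2\mu-\kappa^2(k^2-1)\big)\Big)d(x,\Omega)^2 .$$

The factor on the right equals $1-2\mu^2/\kappa^2$, which is at most $\theta^2$.

**Step 3.** *For every $b_0\in K$ there is $(N_1,\dots,N_p)\in\mathbb N^p$ such that the points*

$$b_l=P_K\big((1-\mu)b_{l-1}+\mu T_{N_l}b_{l-1}\big),\qquad l=1,\dots,p,\tag{12}$$

*satisfy $\Delta(b_p)\le\Delta(b_0)/(4(2+k))$.*

Apply Step 1 or Step 2 successively $p$ times. Under $(B_1)$ use (7). Under $(B_2)$ use $\Delta\le(1+k)\,d(\cdot,\Omega)$ and the error bound. In both cases $\Delta(b_p)\le(1+k)\kappa\theta^p\Delta(b_0)$, and (11) applies.

**Step 4.** *We have $j_n\to\infty$.*

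The functions $E_n$ increase with $n$ and are bounded above by the continuous function $E=\max\{d(\cdot,K),\Delta\}$. Thus the integers $R_n$ are nondecreasing and eventually equal to some $R\ge1$.

Suppose that $j=\liminf j_n$ is finite. Choose $n_0$ such that $j_n\ge j$ and $R_n=R$ for $n\ge n_0$. The set $I=\{n\ge n_0:j_n=j\}$ is infinite. From iteration $n_0$ on, the anchor $a=a_j$ does not change, and $E_n(a)\le\varepsilon:=2^{-j}R$. Put $b_0=P_{C_\infty}a$. Letting $n\to\infty$ and using Lemma 2.1, we get $\Delta(a)\le\varepsilon$ and $\|a-b_0\|\le\varepsilon$. Hence
$$\Delta(b_0)\le(2+k)\varepsilon .$$
Along $I$ we have $z_0^n\to b_0$, and $b_0\in C_\infty\subset V(z_0^n)$. So $b_0\in K$ by Lemma 2.2.

Take the tuple and the points $b_l$ provided by Step 3. This tuple is used at all iterations in an infinite set $I'\subset I$. We claim that $z_l^n\to b_l$ along $I'$ for each $l$. If this holds for $l-1$, then Lemma 2.1 gives
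$$z_l^n\to P_{C_\infty}w_l,\qquad w_l=(1-\mu)b_{l-1}+\mu T_{N_l}b_{l-1}.$$
The limit belongs to every $V(z_l^n)$, and hence to $K$ by Lemma 2.2. Since $K\subset C_\infty$, it equals $P_Kw_l=b_l$. The claim follows by induction.

Now $E(b_p)=\Delta(b_p)\le\varepsilon/4$. Thus $E(x^n)\le\varepsilon/2=2^{-j-1}R$ for some $n\in I'$. The anchor $a_{j+1}=x^n$ passes every later test, and so do $a_0,\dots,a_j$. Therefore $j_m\ge j+1$ for all $m>n$, a contradiction.

**Step 5.** *The sequence $\{x^n\}$ converges strongly to a point of $\Omega$.*

We have $\|z_0^n-a_{j_n}\|\le E_n(a_{j_n})$. For $l\geq 1$, the point $z_{l-1}^n$ lies in $C_n$ and the averaging time is at most $n$, so $\|z_l^n-z_{l-1}^n\|\le E_n(z_{l-1}^n)$. Since $E_n$ is $(1+k)$-Lipschitz, each of these moves multiplies its value by at most $2+k$. With $B=\sum_{l=0}^p(2+k)^l$ we obtain

$$\|x^n-a_{j_n}\|\le B\,E_n(a_{j_n})\le BR\,2^{-j_n}.$$

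An anchor is deleted whenever its predecessor is. Consequently, every list that occurs satisfies $\|a_{i+1}-a_i\|\le BR\,2^{-i}$.

By Step 4, each $a_j$ is eventually equal to some point $\bar a_j$, and $\Delta(\bar a_j)\le2^{-j}R$. For all large $n$,
$$\|x^n-\bar a_j\|\le BR\,2^{1-j}.$$
Hence $\{x^n\}$ is a Cauchy sequence, and its limit $x^*$ is also the limit of $\{\bar a_j\}$. By continuity $\Delta(x^*)=0$, so $x^*\in\mathcal F$. Since $x^n\in C_n$, we also have $x^*\in C_\infty\subset V(x^n)$ for all $n\geq 1$. Lemma 2.2 gives $x^*\in K$.

**Step 6.** *The case $(B_3)$.*

This is the usual shrinking projection argument. The mappings $T_{s_n}$ are nonexpansive and fix $\mathcal F$ pointwise, so $\Omega\subset C_n$ for all $n$. By Lemmas 2.1 and 2.2,
$$x^n=P_{C_n}x^0\to x^*=P_{C_\infty}x^0\in K .$$
From $x^*\in H_n$ we get $T_{s_n}x^n\to x^*$, and hence $T_{s_n}x^*\to x^*$. Fix $z\in\Omega$. Expanding and averaging the inequality $\|T(s)x^*-z\|^2\le\|x^*-z\|^2$ gives
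$$\Delta_{s_n}(x^*)^2\le2\langle x^*-T_{s_n}x^*,x^*-z\rangle\to0 .$$
Since $\lfloor s_n\rfloor\,r_{\lfloor s_n\rfloor}(x^*)^2\le s_n\Delta_{s_n}(x^*)^2$ for large $n$, Lemma 2.4 shows that $r(x^*)=0$ and $x^*\in\mathcal F$. Thus $x^*\in\Omega\subset C_\infty$, and so $x^*=P_\Omega(x^0)$. □

Lemma 2.5 also bounds the distance to the fixed point set.

**Theorem 3.2.** *A uniformly $k$-Lipschitzian semigroup on $C$ with a bounded orbit and $1\le k<\pi/2$ has a common fixed point. Moreover,*

$$d(x,\mathcal F)\le\frac2{\cos k}\,\Delta(x)\quad\forall x\in C.\tag{13}$$

*Proof.* Suppose $r(x)>0$, and take $c$ from Lemma 2.5. As $\|T_Nx-x\|\le\Delta_N(x)$, (9) gives $\|c-x\|\ge r(x)\cos k$. By (8), $r(c)^2\le r(x)^2-\|c-x\|^2$. Therefore

$$r(c)\le r(x)\sin k,\qquad r(x)-r(c)\ge\frac{\|c-x\|^2}{2r(x)}\ge\frac{\cos k}2\,\|c-x\|.$$

Repeat the passage from $x$ to $c$, stopping if a zero of $r$ is reached. The resulting sequence has total length at most $2r(x)/\cos k$, and $r$ vanishes at its limit. Both assertions now follow from (7). □

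We turn to optimality. By a *method* we mean any deterministic rule that knows $C,f,A,k$ and, where relevant, $\kappa$. It successively selects points $x\in C$ and receives their entire trajectories $T(\cdot)x$, producing each iterate after finitely many such queries. A family of semigroups *defeats all methods* if, for every method, there is a member for which the iterates do not converge even weakly to a point of $\Omega$.

**Theorem 3.3.** *Let the time set be $[0,\infty)$.*

(a) *There is a uniformly $\pi/2$-Lipschitzian semigroup on the closed unit ball of $L^2(0,\infty)$ with no common fixed point.*

(b) *For every $k>\pi/2$, there is a family of uniformly $k$-Lipschitzian semigroups on a nonseparable Hilbert space $C=\mathcal H$ that defeats all methods, although $f=0$, $A=0$ and each $\Omega$ is a singleton.*

(c) *For every $k>1$, the conclusion of* (b) *holds with $f=0$ and a fixed monotone $1$-Lipschitz operator $A$, for a family in which each $\Omega$ is a singleton and $d(\cdot,\Omega)=\kappa\Delta$ on $K$, where $\kappa^2(k^2-1)=1$.*

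*Proof.* (a) We construct a continuous time version of Baillon's example [1]. Regard $X=L^2(0,\infty)$ as a subspace of $L^2(\mathbb R)$. Let $S(s)g=g(\cdot-s)$, and let $\psi(\xi)=\sqrt2\,e^{\xi}\mathbf 1_{\{\xi<0\}}$. Then $\psi$ is a unit vector orthogonal to $X$, $S(s)X\subset X$, and $S(s)\psi\in e^{-s}\psi+X$. So the isometries $S(s)$ map the hemisphere
$$\Sigma=\{t\psi+v:\ t\ge0,\ v\in X,\ t^2+\|v\|^2=1\}$$
into itself. The formula
$$\Theta(u)=\cos\Big(\frac\pi2\|u\|\Big)\psi+\sin\Big(\frac\pi2\|u\|\Big)\frac u{\|u\|},\qquad\Theta(0)=\psi,$$
defines a homeomorphism from the unit ball of $X$ onto $\Sigma$. We claim that

$$\|u-u'\|\le\angle(\Theta u,\Theta u')\le\frac\pi2\|u-u'\|.\tag{14}$$

It suffices to work in a two-dimensional subspace containing $u$ and $u'$. Its unit disc is mapped onto a two-dimensional hemisphere, whose intrinsic distance is the angle. In polar coordinates $(t,\varphi)$, the spherical metric pulls back to
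$$(\pi/2)^2\,dt^2+\sin^2(\pi t/2)\,d\varphi^2 .$$
Since $t\le\sin(\pi t/2)\le\pi t/2$ on $[0,1]$, (14) follows by comparing lengths of curves.

By (14), $G(s)=\Theta^{-1}S(s)\Theta$ is a uniformly $\pi/2$-Lipschitzian semigroup, and its orbits are continuous. It has no common fixed point, because no unit vector of $L^2(\mathbb R)$ is translation invariant.

(b) On the unit sphere of $X$ we have $G(s)=S(s)$. Extend $G(s)$ by $S(s)$ outside the ball. The extension is a semigroup without common fixed points. Splitting segments at the sphere shows that it is still uniformly $\pi/2$-Lipschitzian.

Put $G_\lambda(s)u=\lambda G(s)(u/\lambda)$ for $\lambda>0$, and $G_0(s)=S(s)|_X$. For fixed $s$, the mapping $D=G(s)-S(s)$ is bounded by $2$, is $3$-Lipschitz, and vanishes outside the open unit ball. If $0<\lambda<\lambda'$ and $\|u\|\le\lambda'$, then

$$\|\lambda'D(u/\lambda')-\lambda D(u/\lambda)\|\le2(\lambda'-\lambda)+3\lambda\|u\|\Big(\frac1\lambda-\frac1{\lambda'}\Big)\le5(\lambda'-\lambda).$$

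The cases $\|u\|>\lambda'$ and $\lambda=0$ are immediate. Hence $\|G_\lambda(s)u-G_{\lambda'}(s)u\|\le5|\lambda-\lambda'|$ for all $u\in X$ and $\lambda,\lambda'\ge0$.

Let $Y$ be a Hilbert space with an uncountable orthonormal basis $\mathcal B$, and let $\eta=(k-\pi/2)/5$. For $b\in\mathcal B$ define, on $\mathcal H=Y\times X$,
$$T^b(s)(w,u)=\big(w,\ G_{\eta\|w-b\|}(s)u\big).$$
This semigroup satisfies (4) with constant $\pi/2+5\eta=k$. Its only common fixed point is $(b,0)$.

Run any method, answering each query by this formula with $\|w-b\|$ replaced by $(1+\|w\|^2)^{1/2}$. These answers are correct for every $b$ orthogonal to the first components of the points queried. The run contains only countably many queries and iterates, so some $b\in\mathcal B$ is orthogonal to the first components of all of them. The run is then the actual run for $T^b$, and its iterates cannot converge weakly to $(b,0)$.

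(c) Let $\mathcal H=Y\times\mathbb R$, $A(w,t)=(0,t)$ and $\tau=\sqrt{k^2-1}$. For $b\in\mathcal B$ define the semigroup
$$T^b(s)(w,t)=\big(w,\ e^{-s}t+(1-e^{-s})\tau\|w-b\|\big).$$
Each $T^b(s)$ is a convex combination of the identity and the $k$-Lipschitz mapping $(w,t)\mapsto(w,\tau\|w-b\|)$. Here $K=Y\times\{0\}$, $\Omega=\{(b,0)\}$ and $\Delta(w,0)=\tau\|w-b\|$, so $\kappa=1/\tau$. The last paragraph of (b) applies unchanged. □

Nonseparability is used only to exclude arbitrary methods. Algorithm 2.6 itself fails on the examples in (b) and (c) with $Y=\mathbb R$, $b=1$ and $x^0=0$, for any $\mu$ and $p$, since it never changes the first component.

## 4. Special Cases and an Illustrative Example

With $f=0$ and $A=0$ we have $K=C$, so invariance is automatic. In discrete time we obtain the following result.

**Corollary 4.1.** *Let $U:C\to C$ have a bounded orbit, and suppose that all its iterates are $k$-Lipschitz with $1\le k<\pi/2$. Then $U$ has a fixed point, and Algorithm 2.6, applied under $(B_1)$ to $T(s)=U^s$, converges strongly to one. The assertion is false for $k=\pi/2$, even on a ball.*

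*Proof.* Apply Theorem 3.1. For the last assertion, use Baillon's example or the mapping $G(1)$ above. □

Invariance also holds when (1) is the minimization of a convex Lyapunov function.

**Corollary 4.2.** *Let $\{T(s)\}$ be uniformly $k$-Lipschitzian with $1\le k<\pi/2$ and a bounded orbit. Let $g:C\to\mathbb R$ be continuous and convex, attain its minimum, and satisfy $g(T(s)x)\le g(x)$ for all $s$ and $x$. Then Algorithm 2.6, with $f(x,y)=g(y)-g(x)$ and $A=0$, converges strongly to a common fixed point that minimizes $g$ on $C$.*

*Proof.* Assumptions $(A_0)$–$(A_4)$ hold, and $K=\operatorname{argmin}g$ is invariant. So $(B_1)$ holds. □

For a set $K$ that is not invariant, $(B_2)$ can be checked from the relative position of $K$ and $\mathcal F$.

**Corollary 4.3.** *Assume $(A_0)$–$(A_4)$, $\Omega\neq\emptyset$, and $d(x,\Omega)\le\kappa_0\,d(x,\mathcal F)$ for some $\kappa_0>0$ and all $x\in K$. If the semigroup satisfies (4) with $1\le k<\pi/2$ and $4\kappa_0^2(k^2-1)<\cos^2k$, then Algorithm 2.6 converges strongly to a point of $\Omega$.*

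*Proof.* By (13), condition $(B_2)$ holds with $\kappa=2\kappa_0/\cos k$. □

For an example, take $C=\mathcal H=\mathbb R^4$ and

$$f(x,y)=y_3^2-x_3^2,\qquad Ax=(0,0,0,x_4),\qquad Qx=\big(x_1,\tfrac65|x_1|,0,x_4\big).$$

The mappings $T(s)=e^{-s}I+(1-e^{-s})Q$ form a semigroup. Since $T(s)\to Q$ pointwise, the best constant in (4) is the Lipschitz constant of $Q$, namely $k=\sqrt{61}/5\approx1.562$. This number lies between $\sqrt2$ and $\pi/2$. The set $K=\{x:x_3=x_4=0\}$ is invariant, so Theorem 3.1 applies. The solution set

$$\Omega=\big\{\big(t,\tfrac65|t|,0,0\big):t\in\mathbb R\big\}$$

is not convex, and the convergence theorems of [9, 12–15] do not cover this semigroup.

**Conclusion.** The system of Thuy and Muu can be solved with strong convergence for uniformly Lipschitzian semigroups with bounded orbits. The admissible range is $k<\pi/2$ when $K$ is nonempty and invariant, and $\kappa^2(k^2-1)<1$ under an error bound on $K$. Neither range can be enlarged in general Hilbert spaces. The descent estimate behind the method also identifies $\pi/2$ as the exact fixed point constant for uniformly Lipschitzian mappings in Hilbert spaces.

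## References

[1] J.-B. Baillon, *Quelques aspects de la théorie des points fixes dans les espaces de Banach I*, Séminaire d'Analyse Fonctionnelle 1978–1979, École Polytechnique, Palaiseau.

[2] H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[3] B. V. Dinh and D. S. Kim, *Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space*, J. Comput. Appl. Math. **302** (2016), 106–117.

[4] D. J. Downing and W. O. Ray, *Uniformly Lipschitzian semigroups in Hilbert space*, Canad. Math. Bull. **25** (1982), 210–214.

[5] K. Goebel and W. A. Kirk, *A fixed point theorem for transformations whose iterates have uniform Lipschitz constant*, Studia Math. **47** (1973), 135–140.

[6] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

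[7] H. Ishihara and W. Takahashi, *Fixed point theorems for uniformly Lipschitzian semigroups in Hilbert spaces*, J. Math. Anal. Appl. **127** (1987), 206–210.

[8] A. N. Iusem and W. Sosa, *Iterative algorithms for equilibrium problems*, Optimization **52** (2003), 301–316.

[9] T.-H. Kim and H.-K. Xu, *Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups*, Nonlinear Anal. **64** (2006), 1140–1152.

[10] E. A. Lifshitz, *A fixed point theorem for operators in strongly convex spaces* (in Russian), Voronezh. Gos. Univ. Trudy Mat. Fak. **16** (1975), 23–28.

[11] D. R. Luke, N. H. Thao and M. K. Tam, *Quantitative convergence analysis of iterated expansive, set-valued mappings*, Math. Oper. Res. **43** (2018), 1143–1176.

[12] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

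[13] S. Saejung, *Strong convergence theorems for nonexpansive semigroups without Bochner integrals*, Fixed Point Theory Appl. **2008**, Article ID 745010.

[14] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[15] L. Q. Thuy and L. D. Muu, *A hybrid method for a system involving equilibrium problems, variational inequalities and nonexpansive semigroup*, Korean J. Math. **23** (2015), 457–478.
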